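# Limits to the replacement of feedback by prescribed input in neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of local neural circuits replace the missing part of the network by input with prescribed statistics. Tetzlaff, Helias, Einevoll and Diesmann showed that several natural choices of this input distort the activity. Here we determine what the best choice can achieve.

We first consider discrete-time spiking networks with private Gaussian noise, including leaky integrate-and-fire networks. A model of $n$ out of $N$ neurons keeps their synapses and noise, and must reproduce the joint law of their membrane potentials. For any connectivity, an exact prescribed input exists only if the spikes of these neurons have no effect on the law of their input from outside. For random networks with a positive fraction of neurons omitted, an approximate model needs of order $n^2/N$ bits of feedback per time step. This order is sharp for sparse excitatory-inhibitory networks, and sharp up to logarithms for dense Gaussian networks, at every fixed coupling strength. Necessity holds at all times, and sufficiency over fixed time windows.

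Stable linear networks with independent centered weights behave differently. With high probability, an exact prescribed input exists if the modeled fraction is below an explicit threshold, and none exists if it lies between this threshold and one. The threshold is always between 8.5% and 9.55%.

### Author summary

A simulated circuit usually receives artificial input in place of the surrounding brain. Real surroundings respond to what the circuit does, whereas prescribed input cannot. We ask whether a clever choice of input statistics makes up for this. In the random spiking networks studied here, it restores the full statistics essentially only when the circuit is so small that its own synapses are undetectable in a short recording. Larger circuits must report their activity to the source of their input, and we calculate how much they must report.

## 1 Introduction

Tetzlaff et al. [1] exposed the role of feedback in recurrent networks by opening the loop. They replaced the recurrent input by a surrogate and compared the responses. Poisson input, input with the correct auto-statistics, and input with homogenized correlations all amplified the population fluctuations. Pfeil et al. [2] found the same effect on neuromorphic hardware.

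The closing paragraph of [1] draws a consequence for modeling. Circuit models, such as the later cortical microcircuit of [3], open every loop that leaves the circuit. The authors warn that this can produce wrong statistics, and they propose using the theory of correlations to specify better input. This leaves a basic question. Does an adequate input exist at all, and if not, how much of the feedback has to be kept?

The closest later work is by van Albada et al. [4]. Within linear response theory, they showed that downscaling preserves population-averaged correlations only until the required variance of the external drive becomes negative. Brinkman et al. [5] approximated the effective interactions mediated by hidden neurons. Mean-field theory justifies prescribed Gaussian input for a fixed number of neurons in a large random network [6, 7], and Arnese and Hu [8] recently obtained convergence rates at fixed connectivity. We know of no earlier result that identifies, over all possible inputs, the size of the part that can be modeled in isolation or the amount of feedback that a larger part needs.

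In Sec. 2.1 we characterize exact replacement in spiking networks of arbitrary structure. Sec. 2.2 contains the main result, the $n^2/N$ law. It uses no linearization and assumes no asynchronous state. In Secs. 2.3 and 2.4 we turn to the linear model of [1], where only covariances have to be matched, and find a sharp threshold. Sec. 3 discusses the scope of the results, and Sec. 4 contains the proofs.

## 2 Results

We divide a network of $N$ neurons into a modeled part $P$ of size $n$ and the rest $Q$. Subscripts $P$ and $Q$ denote subvectors and matrix blocks. At times $t=1,2,\dots$ the spiking network obeys

$$V_i(t)=F_t\big(V_i(1),\dots,V_i(t-1)\big)+\sum_jJ_{ij}s_j(t-1)+\xi_i(t),\qquad s_i(t)=\mathbf 1\{V_i(t)\ge0\},\tag{1}$$

with $s(0)=0$ and independent standard Gaussian noise $\xi_i(t)$. The first function $F_1$ is a constant. The others are measurable and satisfy $|F_t|\le C_0+\lambda|V_i(t-1)|$ for fixed $C_0$ and $\lambda<1$. This includes the leaky integrate-and-fire (LIF) neuron with reset, with any bounded refractory or adaptation current.

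A **$B$-bit model** of $P$ keeps equation (1) for $i\in P$, but replaces $J_{PQ}s_Q(t-1)$ by an input $q(t)\in\mathbb R^n$ generated as follows.

- There is a random seed, independent of $\xi_P$.
- After each step, a message of $B$ bits is computed from the seed and the history of $V_P$.
- The input $q(t)$ is a function of the seed and the earlier messages.

All functions may depend arbitrarily on $J$. For $B=0$ we speak of a **prescribed input**. It may have any correlations across neurons and time, and includes the replay of an independent run of the full network. With $B=n$ an exact model always exists, since one can report all spikes and simulate $Q$.

The **error** of a model is the total variation distance between the laws of $V_P(1),\dots,V_P(T)$ in the model and in the network, for given $J$. We compare potentials because unrestricted input can force any spike pattern. The potentials determine, and are determined by, the drive

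$$Y(t)=V_P(t)-F_t-J_{PP}s_P(t-1).$$

It equals $\xi_P(t)+J_{PQ}s_Q(t-1)$ in the network and $\xi_P(t)+q(t)$ in a model.

### 2.1 Exact replacement in spiking networks

Clamp the spikes of $P$ to a pattern $\sigma$ and let $Q$ evolve. Denote by $\mu_\sigma$ the law of the returning input $(J_{PQ}s_Q(t-1))_{t\le T}$.

**Theorem 1.** *For any $N$, $J$, $P$ and $T$, a prescribed input with zero error exists if and only if $\mu_\sigma$ does not depend on $\sigma$.*

Suppose, for example, that the network obeys Dale's law and that all neurons of $Q$ projecting to $P$ have the same type. Then one path $j\to k\to i$ with $i,j\in P$ and $k\in Q$ excludes an exact prescribed input for $T\ge3$. Indeed, changing $\sigma_j(1)$ moves all firing probabilities at time 2 in one direction, and hence changes the mean input to $i$ at time 3.

### 2.2 Feedback required in random spiking networks

Theorem 1 does not say how large the error is. To quantify it, we consider two ensembles with fixed parameters and let $N\to\infty$.

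**Sparse networks.** These have the architecture of [1]. The excitatory and inhibitory populations have sizes proportional to $N$. Each neuron draws $K_{\rm E}$ excitatory and $K_{\rm I}$ inhibitory sources uniformly with replacement, with weights $J_0>0$ and $-gJ_0<0$. We require $K=K_{\rm E}+K_{\rm I}\ge1$ and allow purely inhibitory networks. The set $P$ contains the same fraction of each population, up to rounding.

**Dense networks.** Let $G_{ij}$ be independent centered Gaussians of variance $R^2/N$, and set

$$J_{ij}=G_{ij}-\eta_i,\qquad \eta_i=\frac1N\Big(\bar w+\sum_jG_{ij}\Big).\tag{2}$$

Every neuron has total incoming weight $-\bar w$, as in a network of fixed in-degree. Both $R>0$ and $\bar w\in\mathbb R$ are arbitrary.

**Theorem 2.** *In either ensemble, let $P$ be chosen independently of $J$, with $\limsup n/N<1$.*

*(a) Necessity. Suppose that*

$$B+1=o\!\left(\frac{n^2}{N}\right)\ \text{(sparse)},\qquad B+1=o\!\left(\frac{n^2}{N\log(eN/n)}\right)\ \text{(dense)}.$$

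*For any sequence of times $t=t_N$, there is a test depending only on $J$, $V_P(t)$ and $Y(t+2)$ which the network passes with probability tending to one. The probability that a $B$-bit model passes tends to zero, uniformly over models. In particular, for $T\ge3$ the smallest possible error tends to one in probability.*

*(b) Sufficiency. Fix $T$. If $n=o(\sqrt N)$, there is a prescribed input whose error tends to zero in probability. If $B/(1+n^2/N)\to\infty$, there is a $B$-bit model whose error tends to zero in probability, provided in the dense case that $n\log N=o(N)$.*

In the dense range left out by (b), the exact model with $B=n$ is within a logarithmic factor of $n^2/N$. The theorem has three consequences.

First, prescribed input works up to about $\sqrt N$ neurons. For $n=o(\sqrt N)$, however, one can also delete all synapses within $P$ at vanishing cost (Secs. 4.3 and 4.5). Up to a logarithm, the open loop is therefore adequate only where the circuit's own recurrence is undetectable.

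Second, feeding back population spike counts is not enough. They carry $O(\log N)$ bits per step, so every such model fails for $n\gg\sqrt N\log N$.

Third, a fixed fraction of the network requires of order $N$ bits per step in both ensembles. No scheme improves on the transmission of all spikes by more than a constant factor.

The test exploits the spike threshold. Whether a neuron barely fires or barely fails to fire is decided by its private noise. The network reacts to this outcome, while a prescribed input cannot anticipate it. Lansdell and Kording [9] used the same discontinuity to estimate the causal effect of a spike.

### 2.3 Negative feedback across a cut in linear networks

Now consider the stationary linear model of [1],

$$r=h*(Wr+\xi),$$

with independent unit Gaussian white noises. The kernel $h\in L^1\cap L^2$ is causal, and its transfer function satisfies $|H(\omega)|\le H(0)=1$. We assume that the network and both isolated parts are stable. A prescribed input is now a stationary process $q$, independent of $\xi_P$, which replaces $W_{PQ}r_Q$.

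At frequency $\omega$, put $z=H(\omega)$ and

$$M=zW_{PQ}(1-zW_{QQ})^{-1},\qquad M'=zW_{QP}(1-zW_{PP})^{-1}.$$

The drives $y_P=\xi_P+W_{PQ}r_Q$ and $y_Q=\xi_Q+W_{QP}r_P$ satisfy $y_P=\xi_P+My_Q$ and $y_Q=\xi_Q+M'y_P$. The spectral matrix of $y_P$ is therefore

$$S=(1-MM')^{-1}(1+MM^*)\big((1-MM')^{-1}\big)^*.\tag{3}$$

In a model, the drive has spectrum $1+S_q\succeq1$. For $z\ne0$, the drive is a linear readout of $r_P$. Hence an exact prescribed input exists if and only if $S(\omega)\succeq1$ for all $\omega$, and in that case Gaussian input with spectrum $S-1$ works. This criterion is a matrix version of the positivity constraint in [4].

Let $\alpha_P$ be the smallest eigenvalue of $S$, and define $\alpha_Q$ likewise. For some readout, the ratio of its power in the network to its power in the model is at most $\alpha_P$, whatever the input. Thus $\alpha_P$ bounds the power ratio of [1] for all surrogates at once.

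**Proposition 3.** *For any connectivity and any nonzero eigenvalue $\lambda$ of the loop matrix $MM'$,*

$$\min(\alpha_P,\alpha_Q)\le\frac{1+|\lambda|}{|1-\lambda|^2}.$$

If the loop has a negative eigenvalue, every open-loop model of one of the two sides overestimates some power by a factor of at least $1+|\lambda|$. The units may also represent whole populations.

### 2.4 A sharp threshold in random linear networks

For $x>1$ and $0<k<1/x$, let

$$a=\frac{k(x-1)}{(1+k)(x+k)},\qquad b=\frac{k(1+x)^2}{x(1+k)^2}+\frac{kx}{(1-xk)(x+k)},\tag{4}$$

and define

$$p_c(R)=\max\Big\{\frac a{a+b}\;:\;a+b=R^2\Big\}.\tag{5}$$

**Theorem 4.** *Let $W=RX/\sqrt N$ with $0<R<1$. The entries of $X$ are independent copies of a fixed real variable of mean zero and variance one, which is Gaussian or bounded. Let $n/N\to p\in(0,1)$.*

*(a) If $p<p_c(R)$, then with probability tending to one a prescribed Gaussian input reproduces the stationary law of $r_P$ exactly.*

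*(b) If $p>p_c(R)$, there is $c>0$ such that, with probability tending to one, $S(0)$ has at least $cN$ eigenvalues below $1-c$. No prescribed input then reproduces the covariances of $r_P$.*

*(c) The function $p_c$ is decreasing, and*

$$0.085<p_c(R)<p_c(0^+)=\frac{3-\sqrt5}{8}=0.09549\ldots$$

*If a matrix of bounded rank $\rho$ is added to $W$ and stability is preserved, (b) remains true. Below the threshold, $S(\omega)$ then has at most $2\rho$ eigenvalues below one at each frequency, with probability tending to one.*

The last statement covers stable inhibitory Erdős–Rényi networks of fixed connection probability, whose mean connectivity has rank one.

## 3 Discussion

The errors found in [1] could have reflected a poor choice of surrogate. Our results show that, beyond a definite circuit size, some error remains for every choice.

This size depends on the dynamics. In a linear network, the input can imitate feedback through its correlation with the part of the activity that it causes itself. This succeeds up to about 9% of the network, almost independently of the coupling strength. In a spiking network, the threshold converts fine details of the private noise into spikes, and imitation fails near $\sqrt N$ neurons.

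In [1], shuffling senders within populations left the compound spectrum unchanged. This is compatible with Theorem 2, which concerns the full joint law for a given connectivity. Prescribed input may still reproduce selected quantities, such as rates or averaged correlations. Our bounds matter most for models that aim to predict the joint activity of identified neurons from their wiring.

Several restrictions remain. The model must keep the private noise of its neurons. The spiking results use discrete time and membrane potentials. The dense ensemble has fixed compound feedback and does not obey Dale's law, and a logarithmic gap remains there. Finally, nonlinear networks have been argued to have the covariances of equivalent linear ones [10, 11], but we do not claim Theorem 4 for them.

## 4 Methods

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and set $\chi=n/\sqrt N$. Constants $C,c>0$ do not depend on $N$ or $n$. In the proofs of necessity they do not depend on $t$ either. The symbol $O_P$ refers to the joint law of connectivity and noise.

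### 4.1 Proof of Theorem 1

Let $\sigma(y)$ be the spike pattern generated in $P$ by the drive $y\in\mathbb R^{nT}$, and let $\phi$ be the standard Gaussian density on this space. Condition on $\xi_Q$, multiply the transition densities, and average. The density of $Y$ in the network is then

$$y\mapsto(\mu_{\sigma(y)}*\phi)(y).\tag{6}$$

A prescribed input with law $\mu$ gives the density $\mu*\phi$. If all $\mu_\sigma$ agree, their common value is an exact input.

Conversely, suppose that the two densities agree almost everywhere. The map $y\mapsto V_P$ is a triangular shift and preserves Lebesgue measure. Each set $\{\sigma(y)=\sigma\}$ is the preimage of an orthant, so it has positive measure. The real-analytic functions $\mu*\phi$ and $\mu_\sigma*\phi$ agree almost everywhere on this set, and hence everywhere. Fourier transformation gives $\mu=\mu_\sigma$. ∎

### 4.2 A bound obeyed by every model

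Fix $t$, a number $\kappa\ge1$, and an $n\times n$ matrix $L$ with at most $\ell$ nonzero columns. Put

$$\psi_j=\sin\big(\kappa V_j(t)\big),\qquad\Theta=\frac{\langle\psi,L^{\mathsf T}Y(t+2)\rangle}{|L^{\mathsf T}Y(t+2)|},$$

with $\Theta=0$ if the denominator vanishes.

**Lemma 5.** *Every $B$-bit model satisfies $\Pr[\Theta\ge\sqrt\ell\,e^{-\kappa^2/2}+x]\le4^Be^{-x^2/2}$ for $x>0$.*

*Proof.* Condition on the seed and on the noise at all times other than $t$. The $V_j(t)$ are then independent Gaussians of unit variance, so $|\mathbb E\psi_j|\le e^{-\kappa^2/2}$. The vector $Y(t+2)$ depends on $\xi_P(t)$ only through two messages. The normalized vector $L^{\mathsf T}Y(t+2)$ therefore belongs to a fixed list of at most $4^B$ unit vectors, each with at most $\ell$ nonzero entries. Apply Hoeffding's inequality to each. ∎

To prove Theorem 2(a), we will choose $L$ and $\kappa\to\infty$ such that

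$$\chi/\kappa\gg\sqrt{1+B}+\sqrt\ell\,e^{-\kappa^2/2},\tag{7}$$

and show that in the network

$$\lim_{c\downarrow0}\liminf_{N\to\infty}\Pr[\Theta\ge c\chi/\kappa]=1.\tag{8}$$

The test then asks whether $\Theta$ exceeds the geometric mean of the two sides of (7).

Two identities will be used. If $V_j(t)=a_j+\xi_j(t)$ with $a_j$ fixed, two integrations by parts give, uniformly in $a_j$,

$$c_j:=\operatorname{Cov}(\psi_j,s_j(t))=\varphi(a_j)/\kappa+O(\kappa^{-2}).\tag{9}$$

Since $s_j(t)$ is binary, any $U$ independent of $\xi_j(t)$ satisfies

$$\operatorname{Cov}\big(\psi_j,\Phi(U+ws_j(t))\big)=c_j\,\mathbb E[\Phi(U+w)-\Phi(U)].\tag{10}$$

### 4.3 Sparse networks

**Necessity.** The synaptic input is bounded, so the assumption on $F_t$ gives $\mathbb E[V_i(t)^2\mid J]\le C$.

Choose an unvisited $i\in P$, and reveal its sources and their sources, stopping if a visited neuron is met. Call the trial successful if all these neurons are new and distinct, the first source $k$ of $i$ lies in $Q$, and the first source $j$ of $k$ lies in $P$. Each trial visits at most $1+K+K^2$ neurons. For small $c'$, each of the first $c'n$ trials therefore succeeds with conditional probability at least $cn/N$. Since $\chi\to\infty$, we obtain with probability tending to one $\ell=\lfloor c''\chi^2\rfloor$ disjoint trees, each with a marked path $j\to k\to i$.

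Set $L_{ij}=\operatorname{sign}(J_{ik}J_{kj})$ for these paths and $L_{ij}=0$ otherwise. Choose $\kappa\to\infty$ with $\kappa^2(1+B)=o(\chi^2)$. Then (7) holds.

Condition on $J$ and the history before $t$. The $\ell$ terms $L_{ij}\psi_jY_i(t+2)$ involve noise from disjoint trees. They are independent and have bounded variance. By (10), their means are

$$c_j\,|J_{ik}|\,\mathbb E\big|\Phi(U_k+J_{kj})-\Phi(U_k)\big|+O(e^{-\kappa^2/2}),$$

where $U_k=V_k(t+1)-\xi_k(t+1)-J_{kj}s_j(t)$.

By Markov's inequality, with probability at least $1-C/A$, half of the paths have both $a_j^2$ and the conditional mean of $U_k^2$ at most $A$. On this event, (9) shows that the numerator of $\Theta$ is at least $c_A\ell/\kappa-O(\ell/\kappa^2)-O_P(\sqrt\ell)$, with $c_A>0$. The denominator is $O_P(\sqrt\ell)$. This proves (8).

**Sufficiency.** Let $P'$ consist of the neurons in $P$ from which a path of length between $2$ and $T$, with interior in $Q$, leads to $P$. Each neuron has a bounded number of backward paths of this length, and each fresh draw hits $P$ with probability $O(n/N)$. Hence $\mathbb E|P'|\le C\chi^2$.

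Report the spikes of $P'$, and simulate $Q$ with all other spikes of $P$ set to zero. This produces the correct input up to time $T$, and is possible whenever $|P'|\le B$. Markov's inequality proves (b). If $\chi\to0$, the same count shows that $P$ has no internal synapses with probability tending to one. ∎

### 4.4 Dense networks: necessity

Let $E_N=\chi^2/((1+B)\log(eN/n))$, which tends to infinity. Choose $\kappa^2=E_N^{1/2}\log(eN/n)$. Then (7) holds with $\ell=n$. Put

$$L=J_{PQ}G_{QP},\qquad A=J_{PQ}^{\mathsf T}J_{PQ},\qquad\Gamma=J_{PQ}^{\mathsf T}L=AG_{QP}.$$

**Step 1: estimates on the connectivity.** With probability tending to one,

$$\|G\|,\|J\|\le C,\quad|\eta|\le\frac C{\sqrt N},\quad\sum_{i,j}J_{ij}^4\le C,\quad\min_kA_{kk}\ge\frac{cn}N,\quad\|L\|,\|\Gamma\|\le C\sqrt{\frac nN}.\tag{11}$$

The first three statements are standard Gaussian estimates. The fourth follows from the lower chi-square tail, since $n\gg\log N$. For the last, condition on the rows in $P$. The projection of $G_{QP}$ onto the row space of $J_{PQ}$ is then a Gaussian matrix of size at most $n\times n$. It follows that $\|\Gamma\|_F\le C\chi$, and that $|Lx|,|\Gamma x|\le C\chi$ for $x\in[-1,1]^P$.

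We also claim that, with probability tending to one, simultaneously for all $d\in[0,1]^Q$ and $x\in[-1,1]^P$,

$$\Big|\sum_{k\in Q,\,j\in P}d_kx_j\Gamma_{kj}J_{kj}-\frac{R^2}N\sum_kd_kA_{kk}\sum_jx_j\Big|\le C\chi.\tag{12}$$

Replacing $J_{kj}$ by $G_{kj}$ changes the first sum by at most $|\eta|\,|\Gamma x|$. Given $A$, the new sum is a quadratic form in independent standard Gaussians, with matrix $(R^2/N)\operatorname{diag}(x)\otimes\operatorname{diag}(d)A$. Its mean is the second term of (12). The matrix has Frobenius norm at most $Cn/N$ and operator norm at most $C/N$.

By the Hanson–Wright inequality [12], a deviation above $C'\chi$ has probability at most $2e^{-2N}$ for large $C'$. A union bound over the $2^N$ vertices of the two cubes, together with bilinearity, proves (12). This uniformity will allow us to treat any state of the network. We work on the event where (11) and (12) hold.

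**Step 2: moments.** Under the joint law, the neurons are exchangeable, and $|Js(t)|^2\le N\|J\|^2$. Thus $\mathbb E(Js(t))_i^2\le C$. The assumption on $F_t$ and the bound $|J_{PP}s_P|^2\le n\|J\|^2$ give

$$\mathbb EV_i(t)^2\le C,\qquad\mathbb E|J_{PQ}s_Q(t)|^2\le Cn.\tag{13}$$

In particular, the denominator of $\Theta$ is at most $\|L\|\,|Y(t+2)|=O_P(\chi)$.

**Step 3: fluctuations of the numerator.** Let $\mathcal G$ be generated by $J$, the noise before $t$, and $\xi_Q(t)$. Write $V_Q(t+1)=U+\xi_Q(t+1)$, so that $U-J_{QP}s_P(t)$ is $\mathcal G$-measurable. Given $J$ and the history up to $t$, the spikes $s_k(t+1)$ are independent with means $\Phi(U_k)$. The numerator is therefore

$$\langle L\psi,\xi_P(t+2)\rangle+\langle\Gamma\psi,s_Q(t+1)\rangle=Z+O_P(\chi),\qquad Z=\langle\Gamma\psi,\Phi(U)\rangle.$$

Resampling $\xi_j(t)$ changes $\psi_j$ by at most 2, and changes $U$ by zero or by plus or minus column $j$ of $J_{QP}$. By Taylor's formula, $Z$ changes by at most

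$$2|(\Gamma^{\mathsf T}\Phi(U))_j|+\Big|\sum_kJ_{kj}\varphi(U_k)(\Gamma\psi)_k\Big|+\sum_kJ_{kj}^2|(\Gamma\psi)_k|+2\sum_k|\Gamma_{kj}J_{kj}|.$$

By (11) and Cauchy–Schwarz, the squares of the last three terms sum over $j$ to at most $C\chi^2$. The squares of the first sum to at most $4\|L\|^2|J_{PQ}\Phi(U)|^2$. Its expectation is at most $C\chi^2$, by Jensen's inequality and (13). The Efron–Stein inequality now gives $Z=\mathbb E[Z\mid\mathcal G]+O_P(\chi)$.

**Step 4: the conditional mean.** Put $d_k=\mathbb E[\varphi(U_k)\mid\mathcal G]$. By (10),

$$\operatorname{Cov}(\psi_j,\Phi(U_k)\mid\mathcal G)=c_jd_kJ_{kj}+O(J_{kj}^2).$$

The remainders contribute at most $C\sum|\Gamma_{kj}|J_{kj}^2\le C\chi$ to $\mathbb E[Z\mid\mathcal G]$. By the bound on $\Gamma^{\mathsf T}\Phi(U)$ in Step 3, the product of the conditional means contributes $O_P(\sqrt n\,e^{-\kappa^2/2}\chi)$. Using (12) and (7), we obtain

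$$\mathbb E[Z\mid\mathcal G]=\frac{R^2}N\sum_kd_kA_{kk}\sum_jc_j+o_P(\chi^2/\kappa).$$

Jensen's inequality gives

$$\frac1n\sum_j\varphi(a_j)\ge\frac1{\sqrt{2\pi}}\exp\Big(-\frac1{2n}\sum_ja_j^2\Big).$$

By (13), this is bounded away from zero in probability. The same argument applies to the average of the $d_k$. With (9), (11) and $|Q|\ge cN$, the main term is therefore at least of order $\chi^2/\kappa$ in probability. Division by the denominator proves (8). ∎

### 4.5 Dense networks: sufficiency

We compare the input to $P$ with independent Gaussian processes, and use the messages to correct the difference. Constants may now depend on $T$.

**The reference neuron.** Consider a single neuron whose spike train has mean $\nu$ and covariance $\mathsf C$. At times $t\ge2$, its synaptic input is Gaussian and independent of its noise, with mean $-\bar w\nu(t-1)$ and covariance $R^2\mathsf C(t-1,t'-1)$. This defines $\nu$ and $\mathsf C$ recursively in time. Every spike pattern has positive probability, so $\mathsf C$ is positive definite. Let $\gamma$ be the law of the total input, including the noise.

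Call a random variable *small* if its absolute value is at most $C(n/N+\zeta/\sqrt N)$ for some $\zeta\ge0$ with $\mathbb Ee^{\zeta^2}\le2$. Finite sums of small variables are small.

**Lemma 6.** *Clamp $P$ to $\sigma$, and run two copies of $Q$ with the same $J$ and independent noise. Let $I_k$ be the pair of total input histories of neuron $k$ up to time $t\le T$. For measurable $|f|\le1$, the variable $|Q|^{-1}\sum_kf(I_k)-\gamma^{\otimes2}(f)$ is small, uniformly in $\sigma$ and $f$.*

*Proof.* We average over the Gaussian weights, as in [6, 7], and use induction. For $t=1$ the claim is Hoeffding's inequality.

Assume it up to $t-1$. Let $\tilde\nu$ and $\tilde{\mathsf C}$ be the empirical mean and covariance of the paired spike trains of all $N$ neurons. Their distance $\delta$ from $(\nu,\nu)$ and $\mathsf C\oplus\mathsf C$ is small.

Condition on the inputs up to $t-1$, but not on $J$. Their likelihood factorizes over the rows of $J$, and is the same as if the spike trains had been fixed in advance. The new inputs are therefore independent across neurons. Their transition kernel $\tilde{\mathsf K}$ is that of a Gaussian process with mean $-\bar w\tilde\nu$ and covariance $1+R^2\tilde{\mathsf C}$, shifted by one time step.

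Let $\mathsf K$ be the kernel of $\gamma^{\otimes2}$. Both covariances are bounded and at least $1$, so Pinsker's inequality gives $|\tilde{\mathsf K}f-\mathsf Kf|\le C\delta(1+|I_k^{<t}|)$. The average of $|I_k^{<t}|$ is bounded outside an event of probability $e^{-N}$. Hence the average of $\tilde{\mathsf K}f-\mathsf Kf$, which never exceeds 2, is small. The average of $f-\tilde{\mathsf K}f$ is small by Hoeffding's inequality. That of $\mathsf Kf-\gamma^{\otimes2}(f)$ is small by induction. ∎

**A likelihood ratio.** For $t\ge2$, split $\xi_P(t)=N^{-1/2}\xi'(t)+z(t)$ into independent Gaussians, with $\xi'$ standard. Put $z(1)=\xi_P(1)$ and

$$x(t)=J_{PQ}s_Q(t-1)+N^{-1/2}\xi'(t),\qquad 2\le t\le T.$$

With $x(1)=0$ we have $Y=x+z$. Let $\mathsf P$ be the law of $(x,z)$ given $J$. Under the reference law $\mathsf Q$, the noise $z$ has the same law, and the $x_i$ are independent of $z$ and of each other. They are Gaussian with mean $-\bar w\nu$ and covariance $R^2\mathsf C+1/N$.

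Let $\Lambda=d\mathsf P/d\mathsf Q$ and $\mathcal A=\{|x|^2\le An\}$, where $A\ge1$ is a constant. By (13), $\mathbb E_J\mathsf P(\mathcal A^c)\le C/A$. We claim that, if $n\log N=o(N)$, then uniformly on $\mathcal A$

$$\mathbb E_J\Lambda(x,z)^2\le e^{C_A(\chi+\chi^2)}+o(1).\tag{14}$$

The point $(x,z)$ fixes a spike pattern $\sigma$ in $P$ only once $J_{PP}$ is known. We therefore condition on $J_{PP}$. The rows of $J_{PQ}$ are then independent Gaussians, and they are independent of the rows in $Q$. Row $i$ has covariance $R^2\Pi/N$, where $\Pi$ centers vectors in $\mathbb R^Q$, and its entries have mean $-(\bar w+b_i)/|Q|$, where $b_i=\sum_{j\in P}J_{ij}$. The $b_i$ are independent Gaussians with mean $O(n/N)$ and variance $O(n/N)$.

As in (6), $\Lambda$ is an average over the noise of $Q$ with $P$ clamped. Write its square as an average over the two copies of Lemma 6. These do not depend on $J_{PQ}$, which we integrate out. This gives

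$$\mathbb E_J\Lambda^2=\mathbb E\prod_{i\in P}\frac{\mathcal N\big((x_i,x_i);\,-(\bar w+b_i)\hat\nu,\;R^2\hat{\mathsf C}+1/N\big)}{\mathcal N\big(x_i;\,-\bar w\nu,\;R^2\mathsf C+1/N\big)^2}.$$

Here $\mathcal N$ denotes the Gaussian density, $\hat\nu$ is the empirical mean of the paired spike trains in $Q$, and $\hat{\mathsf C}$ is $|Q|/N$ times their empirical covariance. By Lemma 6, their distance $\delta$ from $(\nu,\nu)$ and $\mathsf C\oplus\mathsf C$ is small, conditionally on $J_{PP}$ and uniformly in it.

Since $\mathsf C$ is positive definite, there is $\delta_0>0$ such that, for $\delta\le\delta_0$, the logarithm of factor $i$ is at most

$$b_i\,l(x_i)+C\delta(1+|x_i|^2)+Cb_i^2,$$

where $l$ is a deterministic affine function with bounded coefficients. Average first over $\delta$, using $\mathbb Ee^{C_An\delta}\le e^{C_A'(\chi+\chi^2)}$. Then average over the $b_i$, which on $\mathcal A$ gives a factor at most $e^{C_A\chi^2}$. The event $\delta>\delta_0$ has probability at most $2e^{-cN}$, and on it the product is at most $N^{nT}e^{C_An}$. This proves (14).

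**The case $\chi\to0$.** By (14),

$$\mathbb E_J\int_{\mathcal A}(\Lambda-1)^2\,d\mathsf Q\le 2\,\mathbb E_J\mathsf P(\mathcal A^c)+o(1).$$

Letting $N$ and then $A$ grow gives $\mathbb E_J\|\mathsf P-\mathsf Q\|_{\rm TV}\to0$. Under $\mathsf Q$, the process $x$ is a prescribed input. Restoring unit variance to $z$ changes the law by $O(\sqrt n/N)$, which proves the claim. The relative entropy of this model without internal synapses, with respect to the model with them, has mean $\frac12\sum_{t<T}\mathbb E|J_{PP}s_P(t)|^2=O(\chi^2)$.

**The case $B\gg1+\chi^2$.** We use rejection sampling with shared randomness, as in [13]. Let $\Lambda_t$ be the likelihood ratio up to time $t$, and put $\lambda_t=\Lambda_t/\Lambda_{t-1}$ and $m=2^{B/2}$. Then $\lambda_t$ is the ratio of the two conditional densities of $x(t)$ given the past. We have $\mathsf P(\Lambda_{t-1}<m^{-1/2})\le m^{-1/2}$. Together with (14) for the horizon $t$, this gives

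$$\mathbb E_J\mathsf P(\lambda_t>m)\le C/A+m^{-1/2}\big(1+e^{C_A(\chi+\chi^2)}+o(1)\big).$$

The left side therefore tends to zero.

The conditional law of $x(t)$ under $\mathsf Q$ depends only on the earlier inputs, which the receiver knows. Both ends use the seed to draw $m^2$ candidates from it. The sender knows the past noise from $V_P$ and the earlier inputs. It accepts each candidate with probability $\min(1,\lambda_t/m)$ and transmits the first accepted index, or the index 1 if there is none. That candidate becomes $q(t)$.

Let $e_t$ be the conditional $\mathsf P$-probability of $\lambda_t>m$. An accepted candidate has a law within $e_t$ of the target. The probability that none is accepted is at most $e^{-m(1-e_t)}\le e^{-m/2}+2e_t$. Coupling step by step bounds the mean total error by $\sum_t(3\,\mathbb Ee_t+e^{-m/2})\to0$. Restoring unit noise variance completes the proof of Theorem 2. ∎

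### 4.6 Proof of Proposition 3

Let $v^*MM'=\lambda v^*$ with $|v|=1$, and put $u^*=v^*M$, which is nonzero. The equations for the drives give

$$(1-\lambda)v^*y_P=v^*\xi_P+u^*\xi_Q,\qquad(1-\lambda)u^*y_Q=u^*\xi_Q+\lambda v^*\xi_P.$$

Thus $|1-\lambda|^2\alpha_P\le1+|u|^2$ and $|1-\lambda|^2\alpha_Q\le1+|\lambda|^2/|u|^2$. One of the right-hand sides is at most $1+|\lambda|$. ∎

### 4.7 The threshold of the linear model

Symbols introduced here are local to this subsection. We use four published facts.

- **Strong convergence.** Let $\pi$ be the projection onto $P$. Normalized traces and norms of polynomials in $X/\sqrt N$, its transpose and $\pi$ converge in probability. The limit is a circular element and a free projection of trace $p$, in an algebra with faithful trace. For Gaussian entries this follows from [14], viewing $X$ as a corner of a GOE matrix. It extends to bounded entries by [15] and the linearization argument of [16].
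- **Fock representation** [17]. The circular element can be realized as $\mathsf l+\mathsf k^*$. Here $\mathsf l,\mathsf k$ are isometries with $\mathsf l^*\pi\mathsf l=\mathsf k^*\pi\mathsf k=p$ and $\mathsf l^*\mathsf k=\mathsf l^*\pi\mathsf k=0$.
- **Dyson equation** [18]. Let $K=K_0+K_1$ be self-adjoint, where $K_0$ has scalar blocks and $K_1$ is built from free circular blocks and their adjoints. If $K$ is invertible, the matrix $\mathsf G$ of normalized block traces of $K^{-1}$ satisfies $\mathsf G=(K_0-\Sigma)^{-1}$, where $\Sigma$ consists of the block traces of $K_1\mathsf GK_1$.
- **Edge of the F-matrix law** [19]. For free rectangular circular elements $X_1,X_2$ of equal variance and aspect ratio $y<1$, the spectrum of $(X_1X_1^*)^{-1}X_2X_2^*$ has upper edge $(1+\sqrt{2y-y^2})^2/(1-y)^2$.

Since $(\mathsf l+\mathsf k^*)^m=\sum_j\mathsf l^j\mathsf k^{*(m-j)}$ has norm at most $m+1$, the Neumann series of $(1-zW)^{-1}$ converges uniformly in $|z|\le1$. The same holds for the diagonal blocks of $W$, both in the limit and with probability tending to one at finite $N$. Strong convergence therefore applies to

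$$S=(1-zW_{PP})\big[(1-zW)^{-1}(1-\bar zW^*)^{-1}\big]_{PP}(1-zW_{PP})^*.\tag{15}$$

In Steps 1–4 we work in the limit. Write $\varrho=R|z|>0$, $a=p\varrho^2$, $b=(1-p)\varrho^2$ and $\mathsf T=(zW)^*$.

For a vector $u$, put $f=M^*u$ and $e=M'^*f$. These definitions are equivalent to

$$f=\mathsf T_{QP}u+\mathsf T_{QQ}f,\qquad e=\mathsf T_{PP}e+\mathsf T_{PQ}f.\tag{16}$$

The map $u\mapsto v=u-e$ is invertible, and (3) gives

$$\langle v,(S-t)v\rangle=\mathcal Q_t:=|u|^2+|f|^2-t|u-e|^2.$$

Call real numbers $(\alpha,\beta,\mu,\nu)$ *admissible* if $\mu,\nu>0$,

$$D=\begin{pmatrix}1-t+\alpha&t\\t&1/\nu-t-\beta\end{pmatrix}\succ0,\qquad\frac1{g_f}:=1+\alpha-\beta+\frac1\mu>0.$$

Let $g_u,g_e$ be the diagonal entries of $D^{-1}$. We will show that the threshold is decided by the system

$$\mu=ag_u+bg_f,\quad\nu=ag_e+bg_f,\quad\alpha=\frac{b(\mu-g_f)}{\mu^2},\quad\beta=\frac{a(g_e-\nu)}{\nu^2}.\tag{17}$$

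**Step 1: a sufficient condition.** *If admissible numbers satisfy (17) with the signs $\ge,\ge,\le,\ge$ in place of equality, then $S\succeq t$.*

Put $v_P=a$ and $v_Q=b$. In the Fock representation, $\mathsf T_{xy}=\sqrt{v_x}\,\mathsf l_{xy}+\sqrt{v_y}\,\mathsf k_{yx}^*$ for $x,y\in\{P,Q\}$. Here $\mathsf l_{xy}$ and $\mathsf k_{xy}$ are the normalized blocks of $\mathsf l$ and $\mathsf k$. They are isometries from the $y$-space to the $x$-space, with mutually orthogonal ranges.

In the $Q$-space, let $E_1$ project onto the sum of the ranges of $\mathsf l_{QP}$ and $\mathsf l_{QQ}$, and let $E_2,E_3$ project onto the ranges of $\mathsf k_{QQ},\mathsf k_{QP}$. In the $P$-space, let $F_1$ project onto the sum of the ranges of $\mathsf l_{PP}$ and $\mathsf l_{PQ}$, and let $F_2,F_3$ project onto the ranges of $\mathsf k_{PQ},\mathsf k_{PP}$.

The first constraint in (16) reads

$$f-\sqrt b\,(\mathsf l_{QP}u+\mathsf l_{QQ}f)=\sqrt a\,\mathsf k_{PQ}^*u+\sqrt b\,\mathsf k_{QQ}^*f.$$

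By Cauchy–Schwarz, the squared norm of the right side is at most $\mu(|F_2u|^2/g_u+|E_2f|^2/g_f)$. With $w^2=|u|^2+|f|^2$, that of the left side is at least

$$|f|^2+bw^2-2\sqrt b\,w|E_1f|\ \ge\ |f|^2+bw^2(1-g_f/\mu)-\mu|E_1f|^2/g_f.$$

Divide by $\mu$, and treat the second constraint in the same way. This gives

$$\frac{|f|^2}\mu+\alpha(|u|^2+|f|^2)\le\frac{|F_2u|^2}{g_u}+\frac{|E_1f|^2+|E_2f|^2}{g_f},$$

$$\frac{|e|^2}\nu-\beta(|e|^2+|f|^2)\le\frac{|F_1e|^2+|F_3e|^2}{g_e}+\frac{|E_3f|^2}{g_f}.$$

The left sides and $\mathcal Q_t$ add up to $D[u,e]+|f|^2/g_f$, where $D[\cdot,\cdot]$ is the quadratic form of $D$. The right sides add up to at most the same quantity, because $D[F_ju,F_je]$ dominates both $|F_ju|^2/g_u$ and $|F_je|^2/g_e$. Hence $\mathcal Q_t\ge0$. This argument is an operator version of Gordon's comparison method [20].

**Step 2: a necessary condition.** *If $S\succeq1$, then (17) has an admissible solution at $t=1$.*

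For $0<t<1$, introduce multipliers $f',e'$ for (16). Let $K_t$ be the operator of the form

$$\mathcal Q_t+2\operatorname{Re}\langle f',f-\mathsf T_{QP}u-\mathsf T_{QQ}f\rangle+2\operatorname{Re}\langle e',e-\mathsf T_{PP}e-\mathsf T_{PQ}f\rangle.$$

The constraint map has a bounded right inverse, and $S-t$ is invertible. Hence $K_t$ is invertible. The $(u,e,f)$ block of its inverse is $Z(S-t)^{-1}Z^*\succeq0$, where $Z$ maps $v$ to $(u,e,f)$.

Each block of $\mathsf T$ occurs once in the form, so $\Sigma$ is diagonal. Put

$$\alpha=-b\mathsf G_{f'f'},\quad\beta=a\mathsf G_{e'e'},\quad\mu=a\mathsf G_{uu}+b\mathsf G_{ff},\quad\nu=a\mathsf G_{ee}+b\mathsf G_{ff}.$$

The Dyson equation says that, on $(u,e,e')$ and $(f,f')$,

$$\mathsf G^{-1}=\begin{pmatrix}1-t+\alpha&t&0\\t&-t-\beta&1\\0&1&-\nu\end{pmatrix}\oplus\begin{pmatrix}1+\alpha-\beta&1\\1&-\mu\end{pmatrix}.$$

Faithfulness of the trace gives $\mathsf G_{ff}>0$, so $\mu,\nu>0$. Eliminating $e'$ and $f'$ yields (17), and positivity of the $(u,e,f)$ block yields admissibility.

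It remains to let $t\uparrow1$. Since $\partial_tK_t^{-1}\succeq0$, the numbers $\mu,\nu,\beta$ are nondecreasing and $\alpha$ is nonincreasing. Set $\theta=t+\beta+t^2/(1-t+\alpha)$. Then $1/g_e=1/\nu-\theta$, and the fourth equation becomes $\beta=\theta\,ag_e/\nu$. As $0<ag_e/\nu<1$ and $\theta>\beta$, both $\theta$ and $\beta$ are positive.

For $t\ge1/2$, the inequality $\theta<1/\nu$ now bounds $\nu$, $\beta$ and $1/(1-t+\alpha)$. The second equation bounds $g_e$ and $g_f$. Then $g_u=(1-t+\alpha)^{-1}+t^2g_e(1-t+\alpha)^{-2}$ and $\mu$ are bounded too. The limit is an admissible solution.

**Step 3: solution at $t=1$.** Put $\gamma=1+\alpha-\beta$ and $\theta=1+\beta+1/\alpha$. An admissible solution has $\alpha>0$, and $\beta>0$ as above. The third equation reads $\alpha=b\gamma g_f/\mu$, so $\gamma>0$. The last two equations are thus equivalent to

$$b=\alpha(\mu+1/\gamma),\qquad a=\beta(1/\theta-\nu).\tag{18}$$

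The first two become linear in $\mu$ and $\nu$:

$$\nu=\frac{\beta\nu}\theta+\frac{\alpha\mu}\gamma,\qquad\mu=\frac\beta\alpha\Big(\frac1\theta-\nu\Big)+\frac{\beta\nu}{\alpha^2\theta}+\frac{\alpha\mu}\gamma.$$

The region $\alpha,\beta,\gamma>0$ is parametrized by

$$\alpha=\frac{k(1+x)}{1-xk},\qquad\beta=\frac{1+k}{1+x},\qquad x>0,\quad0<k<1/x.$$

The unique solution of the linear equations is

$$\mu=\frac x{(1+x)(x+k)},\qquad\nu=\frac{k(1+x)}{(1+k)(x+k)}.$$

Inserting it in (18) gives (4), and $a>0$ means $x>1$. Conversely, these formulas give an admissible solution for every $x>1$ and $0<k<1/x$.

From (4),

$$\frac ba=\frac1{x-1}\left[\frac{(1+x)^2(x+k)}{x(1+k)}+\frac{x(1+k)}{1-xk}\right].$$

The derivative of the bracket in $k$ is

$$(1+x)\left[\frac x{(1-xk)^2}-\frac{x-1/x}{(1+k)^2}\right]>0.$$

The number $a$ also increases with $k$. For each $x$, the equation $a+b=\varrho^2$ therefore has a unique solution $k$, which is continuous in $(x,\varrho)$ and increasing in $\varrho$. Comparison with $k=0$ gives

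$$b/a>(x-1)+5+\frac5{x-1}\ge5+2\sqrt5.$$

Along the curve $a+b=\varrho^2$, the ratio $a/(a+b)$ thus tends to zero at both ends, and takes exactly the values in $(0,p_c(\varrho)]$. Hence **an admissible solution at $t=1$ exists if and only if $p\le p_c(\varrho)$.**

The same formulas show that $p_c$ is lower semicontinuous and decreasing, with $p_c(0^+)=1/(6+2\sqrt5)$. The choice $x=3$, $k=1/6$ gives $a=84/931$ and $b=902/931$. Here $a+b>1$, so $p_c(R)>84/986>0.085$ for $R<1$. This proves (c).

**Step 4: strict positivity below the threshold.** Let $p<p_c(\varrho)$. By lower semicontinuity, there is an admissible solution for $(a',b)$ with some $a'>a$. For $(a,b)$ it satisfies the first, second and fourth inequalities of Step 1 strictly.

Since $g_f<\mu$ and $b<1$, the derivative of $\alpha-b(\mu-g_f)/\mu^2$ in $\alpha$ is $1-bg_f^2/\mu^2>0$. A slight decrease of $\alpha$ therefore makes the third inequality strict as well. We can then increase $t$ slightly, and Step 1 gives $S\succeq t>1$.

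**Step 5: finite networks.** If $p>p_c(R)$, Steps 2 and 3 show that the limit of $S(0)$ has spectrum below one. The trace is faithful, so this part of the spectrum has positive mass. Convergence of traces proves (b).

For (a), all frequencies must be treated together. The matrix $S-1$ is congruent to

$$\Delta=MM^*+MM'+(MM')^*-MM'(MM')^*.$$

The function $\Delta/|z|^2$ extends to the compact cylinder $(|z|,\arg z)\in[0,1]\times\mathbb R/2\pi\mathbb Z$. With probability tending to one, it has a Lipschitz constant independent of $N$. For $|z|>0$, its limit is strictly positive by Step 4, because $p<p_c(R)\le p_c(R|z|)$.

At $|z|=0$ the limit has the form $X_1X_1^*+X_1X_2^*+X_2X_1^*$, with aspect ratio $y=p/(1-p)$. A rotation of the pair $(X_1,X_2)$ shows that it has the same law as

$$\tfrac{\sqrt5+1}2X_1X_1^*-\tfrac{\sqrt5-1}2X_2X_2^*.$$

By the edge of the F-matrix law, this is strictly positive exactly when $y<1-2/\sqrt5$, that is, when $p<(3-\sqrt5)/8$. This holds by (c), and it confirms the value $p_c(0^+)$ independently. Strong convergence on a finite net now gives $S(\omega)\succeq1$ for all $\omega$, which proves (a).

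Finally, by (15), $S-t$ is congruent to the form

$$v\mapsto|(1-\bar zW^*)^{-1}(v,0)|^2-t\,|(1-\bar zW_{PP}^*)^{-1}v|^2.$$

A change of $W$ of rank $\rho$ changes each resolvent by rank at most $\rho$. The form is then unchanged on a subspace of codimension at most $2\rho$, so its number of negative directions changes by at most $2\rho$. This completes the proof of Theorem 4. ∎
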